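\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\shuffle}{\mathbin{\sqcup\mkern-3mu\sqcup}}
\newcommand{\modcomp}{\mathbin{\tilde{\circ}}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

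\title[Rigidity of Convergence Preserving Operations]{Rigidity of Convergence Preserving Operations on the Output Feedback Group}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Cascades and unity feedback loops of unital Fliess operators are described by the product and the inverse of the output feedback group. Both are known to be analytic on locally convergent generating series. This paper examines how far that fact extends to other operations on the group. For any number of inputs, a finite square system of group equations with nonsingular exponent matrix is shown to have locally convergent solutions for all locally convergent data if and only if it can be solved by words, that is, by finitely many products and inverses. Otherwise even the zero-input response of the formal solution diverges for Baire generic data. An operation given by an arbitrary Lie series can preserve local convergence only if it is a possibly infinite product of words taken from the successive terms of the derived series of a free group. In particular, no nonconstant commutative binary operation given by a Lie series preserves it. On the other hand, a continuum of infinite products is constructed which are analytic on locally convergent series but are not words.
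\end{abstract}

\maketitle

\noindent\textbf{MSC2020}: 93C10 (primary), 22E65, 46A13, 20F70, 20F14, 16S34

\smallskip
\noindent\textbf{Keywords}: Chen--Fliess series, output feedback group, Silva space, Lie series, equations over groups, derived series

\tableofcontents

\section{Introduction}

Generating series make it possible to design nonlinear control systems by algebra. A system is represented by its {\em Chen--Fliess series} $F_c$ \cite{Fli81}, an interconnection becomes a product of formal power series, and the outcome is computed one coefficient at a time. Such a computation describes an actual system only if the resulting series converges. For systems of the form $I+F_c$, the cascade and the unity feedback loop correspond to the product and the inverse of the {\em output feedback group} $G$. Both preserve local convergence \cite{GDE14,GL05,TG12}. Gray, Palmstr{\o}m and Schmeding \cite[Theorem 5.1]{GPS} proved that they are even analytic on the subgroup $G_{LC}$ of locally convergent series with its Silva topology. Hence every finite expression in products and inverses, or {\em word}, turns convergent estimates of the subsystems into convergent estimates of the whole.

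The formal group $G$ admits many more operations than words. Since it is a limit of unipotent groups, every Lie series $L$ defines a map $\exp L(\log g_1,\ldots,\log g_k)$. Roots, means and interpolations of systems have this form. So do the solutions of well posed design equations such as $y\circ g\circ y=h$, which asks for one compensator to be placed on both sides of a plant. The coefficients of the result are always polynomials in those of the data, exactly as for a word. The aim here is to find out to which of these operations the theorem of \cite{GPS} can be extended.

Three results are proved, each for any number of inputs and for real or complex coefficients. The first is a necessary condition (Theorem~\ref{th:rigidity}). An operation given by a Lie series can preserve local convergence only if it is a product $v_0v_1v_2\cdots$, where $v_n$ lies in the $n$-th derived subgroup of the free group on the arguments. For every other such operation, already the response to the zero input has radius of convergence zero for Baire generic data, even if the data converge globally. The second result answers the question completely for systems of $p$ group equations in $p$ unknowns with nonsingular exponent matrix (Theorem~\ref{th:equations}). The solution map of such a system preserves local convergence if and only if it is given by words. Thus the theorem of \cite{GPS} cannot be extended to a single further operation of this type. The third result shows that it can be extended once finite equations are given up (Theorem~\ref{th:exotic}). A continuum of infinite products of commutators are analytic on $G_{LC}$ without being words. Not every product $v_0v_1v_2\cdots$ preserves local convergence, and the exact condition for this is left open. The regularity problem posed in \cite{GPS} is neither used nor addressed.

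The closest earlier work concerns other groups. For germs of one complex variable tangent to the identity, Baker \cite{Bak58} showed that the fractional iterates of $e^z-1$ converge only for integer orders. This is the analogue of the one argument case of the first result. Relations and composition equations among such germs have been analyzed by resurgent methods, and divergence is found to be typical \cite{Eca20,EV04}. Bogfjellmo and Schmeding \cite{BS16} proved that the tame Butcher group, another Lie group modeled on a Silva space, is not locally exponential. Counterexamples to the convergence of the Baker--Campbell--Hausdorff and Magnus series for analytic vector fields are given in \cite{BLM23}. A structure theorem for all convergence preserving Lie series in several arguments, or an exact criterion for systems of equations, does not seem to be known for any of these groups. The second result resembles Merzlyakov's theorem \cite{Mer66}, by which equations that are solvable for all data in a nonabelian free group are solvable by words, but the proofs are unrelated.

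The paper is organized as follows. Section~\ref{sec:prelim} encodes an operation as a character on the polynomial functions of a free group. Section~\ref{sec:uniform} derives uniform bounds from convergence. In Section~\ref{sec:rigidity} these bounds are tested on suitable polynomial systems, which forces the character to be integral along the whole derived series. Section~\ref{sec:equations} treats equations with the help of a ring theoretic lemma proved in Appendix~\ref{app:rational}. The examples are constructed in Section~\ref{sec:exotic}.

\section{Preliminaries}\label{sec:prelim}

The field $\K$ is $\R$ or $\C$, and the integers $m,k\geq1$ are arbitrary. Commutators are $[g,h]=ghg^{-1}h^{-1}$, and $\delta_{ij}$ is the Kronecker symbol.

\subsection{The output feedback group}

Let $X=\{x_0,\ldots,x_m\}$. A series $c=\sum_{\eta\in X^*}(c,\eta)\eta$ determines the Chen--Fliess series $F_c[u]=\sum_\eta(c,\eta)E_\eta[u]$, where
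\[
E_\emptyset[u]=1,\qquad E_{x_i\eta}[u](t)=\int_0^tu_i(\tau)E_\eta[u](\tau)\,d\tau,\qquad u_0=1 .
\]
For scalar series the shuffle product satisfies $F_{c\shuffle d}=F_cF_d$. The output feedback group $G=\delta+\K^m\langle\langle X\rangle\rangle$ consists of the symbols $c_\delta=\delta+c$ with the product
\begin{equation}\label{eq:product}
c_\delta\circ d_\delta=\delta+d+c\modcomp d_\delta,\qquad c\modcomp d_\delta=\sum_\eta(c,\eta)\,\phi_d(\eta)(\mathbf 1)
\end{equation}
\cite{GDE14}. Here $\phi_d$ turns concatenation into composition, $\phi_d(x_i)(e)=x_ie+x_0(d[i]\shuffle e)$, $d[i]$ is the $i$-th component of $d$, and $d[0]=0$. The product is written by juxtaposition from now on. Coefficients and norms of $g=\delta+c$ always mean those of $c$.

Give the coefficient $(g,\eta)$ the weight $\deg\eta=|\eta|+|\eta|_{x_0}+1$. By \eqref{eq:product}, $(gh,\eta)-(g,\eta)-(h,\eta)$ is a weighted homogeneous polynomial of weight $\deg\eta$, each of whose monomials involves both $g$ and $h$. Discarding all coefficients above a given weight therefore yields a unipotent algebraic group, and $G$ is the inverse limit of these groups. Moreover, the dilations $(\Lambda_\tau g,\eta)=\tau^{\deg\eta}(g,\eta)$, $\tau>0$, are automorphisms.

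The group acts from the left on formal inputs $u\in\K^m[[t]]$ by $c_\delta[u]=u+F_c[u]$. The action is {\em causal} in the sense that the coefficient $[t^b]F_c[u]$ depends only on the coefficients $[t^a]u$ with $a<b$. The {\em zero-input response} of $g$ is $g[0]=\sum_b(g,x_0^b)t^b/b!$.

With the maximum norm on $\K^m$, set
\[
\|c\|_M=\sup_\eta\frac{|(c,\eta)|}{M^{|\eta|}|\eta|!},\qquad
\bar c(z)=\sum_{n\geq0}\max_{|\eta|=n}|(c,\eta)|\frac{z^n}{n!},\qquad |c|_r=\bar c(r).
\]
The norm of a tuple is the largest norm of its entries. Writing $\ll$ for coefficientwise inequality, one has $\overline{c\shuffle d}\ll\bar c\,\bar d$. Thus $|\cdot|_r$ is submultiplicative, and clearly $\|c\|_1\leq|c|_1$. Let $\ell_{\infty,M}$ be the Banach space defined by $\|\cdot\|_M$. A series is {\em locally convergent} if it lies in some $\ell_{\infty,M}$, or equivalently if $|c|_r<\infty$ for some $r>0$. These series form the subgroup $G_{LC}$, whose {\em Silva topology} is the locally convex inductive limit topology of the $\ell_{\infty,M}$.

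A {\em data space} $\cX$ is either $\delta+\ell_{\infty,M}$ for some $M>0$, or $\delta+\bigcap_{M>0}\ell_{\infty,M}$ with its Fr\'echet topology. In the second case the Chen--Fliess series converge for all integrable inputs on all finite intervals.

\subsection{Operations defined by Lie series}

Let $L$ be a Lie series over $\K$ in $k$ letters. On every unipotent algebraic group $U$, the formula
\[
\Phi(g)=\exp L(\log g_1,\ldots,\log g_k),\qquad g=(g_1,\ldots,g_k)\in U^k,
\]
defines a polynomial map. These maps commute with algebraic homomorphisms, so they pass to inverse limits such as $G$. Call $\Phi$ an {\em operation}. It is determined by its {\em Magnus expansion} $\hat\Phi=\Phi(1+T_1,\ldots,1+T_k)$, a power series in noncommuting variables $T_i$. By the Baker--Campbell--Hausdorff formula the operations form a group under the pointwise product. This group is itself an inverse limit of unipotent groups. It contains the free group $\F$ on the projections $s_i(g)=g_i$, whose elements are the {\em words}.

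Let $\F^{(0)}=\F$ and $\F^{(n+1)}=[\F^{(n)},\F^{(n)}]$. Put
\[
S_n=\F/\F^{(n)},\qquad \Gamma=\varprojlim S_n,
\]
with projections $\pi_n\colon\Gamma\to S_n$. Since $\bigcap_n\F^{(n)}=1$, the group $\F$ embeds in $\Gamma$. Every $\gamma\in\Gamma$ can be written as $v_0v_1v_2\cdots$ with $v_n\in\F^{(n)}$. The Lie series of $v_n$ has order at least $2^n$. Hence this product is also an operation, and one obtains a homomorphism from $\Gamma$ to the group of operations.

\begin{definition}
The operations coming from $\Gamma$ are called {\em derived products}. An operation $\Phi$ is {\em convergent} if $\Phi(G_{LC}^k)\subseteq G_{LC}$. It is {\em generically divergent} if, for every data space $\cX$, the series $\Phi(g)[0]$ has radius of convergence zero for all $g\in\cX^k$ outside a meager set.
\end{definition}

Note that $\Phi(g)\notin G_{LC}$ whenever $\Phi(g)[0]$ has radius of convergence zero.

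\subsection{Polynomial functions on the free group}

The right-handed Fox derivatives $\partial_i\colon\F\to\Z\F$ \cite{Fox53} are defined by $\partial_is_j=\delta_{ij}$ and $\partial_i(vw)=(\partial_iv)w+\partial_iw$. Consider the Cayley graph of $S_n$ with edges $v\to s_iv$. A word $w$, read from right to left, traces a path starting at $1$. The image of $(\partial_iw)_i$ in $(\Z S_n)^k$ is the $1$-chain of this path, called the {\em chain of $w$}. The graph is connected and its first homology group is $\F^{(n)}/\F^{(n+1)}$. This gives two classical facts.
\begin{itemize}
\item[(C1)] Two words have the same chain if and only if they agree in $S_{n+1}$.
\item[(C2)] Every finite integer $1$-chain with boundary $v-1$, $v\in S_n$, is the chain of a word.
\end{itemize}

Functions $f\colon\F\to\C$ are extended linearly to the group ring. Define
\[
D_jf(w)=f(s_jw)-f(w),\qquad \Sigma_if(w)=f(\partial_iw).
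\]
Then $\Sigma_if(1)=0$ and $D_j\Sigma_if=\delta_{ij}f$. A function is determined by its value at $1$ and its differences $D_j$, so
\begin{gather}
f=f(1)+\sum_{i=1}^k\Sigma_iD_if,\label{eq:newton}\\
\Sigma_iq\cdot\Sigma_jf=\Sigma_i(q\,\Sigma_jf)+\Sigma_j(f\,\Sigma_iq)+\delta_{ij}\Sigma_i(qf).\label{eq:parts}
\end{gather}

Let $\cP$ be the span of the functions $f_\alpha=\Sigma_{i_1}\cdots\Sigma_{i_r}1$, where $\alpha=(i_1,\ldots,i_r)$ and $r\geq0$. From $\widehat{s_jw}=(1+T_j)\hat w$ it follows that $f_\alpha(w)$ is the coefficient of $T_{i_1}\cdots T_{i_r}$ in $\hat w$. Consequently the $f_\alpha$ are linearly independent, and each $f\in\cP$ vanishes on some power of the augmentation ideal. For an operation $\Phi$, let $\chi_\Phi\colon\cP\to\C$ be the linear map sending $f_\alpha$ to the coefficient of $T_{i_1}\cdots T_{i_r}$ in $\hat\Phi$.

\begin{lemma}\label{le:character}
Let $U$ be a complex unipotent group, $g\in U^k$, and $P$ a polynomial function on $U$. Then $w\mapsto P(w(g))$ belongs to $\cP$, and $\chi_\Phi$ maps it to $P(\Phi(g))$. Furthermore, $\cP$ is an algebra and $\chi_\Phi$ is a character of it.
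\end{lemma}

\begin{proof}
The function $P$ is a matrix coefficient of a finite-dimensional algebraic representation $\sigma$ of $U$, which is unitriangular in a suitable basis. The substitution $T_i=\sigma(g_i)-1$ kills all long monomials. It turns $\hat w$ into $\sigma(w(g))$ and $\hat\Phi$ into $\sigma(\Phi(g))$. This proves the first claim. Any two elements of $\cP$ have the form $P(w(g))$ with the same $U$ and $g$, namely $g_i=1+T_i$ in a group of truncated power series. The second claim follows.
\end{proof}

Let $\cP_0=\C$, and let $\cP_{n+1}$ be the unital algebra generated by all $\Sigma_if$ with $f\in\cP_n$. These algebras increase and exhaust $\cP$. Each is stable under the $D_j$, because translation by $s_j$ sends $\Sigma_if$ to $\Sigma_if+\delta_{ij}f$.

\begin{lemma}\label{le:separation}
\leavevmode
\begin{enumerate}
\item The functions in $\cP_n$ factor through $S_n$, and their values on any finite subset of $S_n$ can be prescribed arbitrarily.
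\item An operation $\Phi$ is a derived product if and only if, for every $n$, the restriction of $\chi_\Phi$ to $\cP_n$ is evaluation at a point of $S_n$. Distinct elements of $\Gamma$ give distinct operations.
\end{enumerate}
\end{lemma}

\begin{proof}
Claim (1) is trivial for $n=0$. If it holds for $n$, then the values $\Sigma_if(w)$, $f\in\cP_n$, determine and are determined by the chain of $w$. By (C1), $\cP_{n+1}$ is a unital algebra of functions on $S_{n+1}$ that separates points. Such an algebra interpolates on finite sets.

If $\Phi$ comes from $\gamma=v_0v_1\cdots$ and $f\in\cP_n$, then $\chi_\Phi(f)=\lim_jf(v_0\cdots v_j)=f(\pi_n\gamma)$. By (1), this determines $\gamma$. Conversely, if all the restrictions are point evaluations, then by (1) the points are compatible. They define a derived product with the same character as $\Phi$.
\end{proof}

\section{Analyticity of convergent operations}\label{sec:uniform}

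In this section it is shown that convergence on a nonmeager set of data already implies uniform bounds and analyticity. Extending the theorem of \cite{GPS} to an operation is therefore the same as proving it convergent. The use of degree bounds to propagate convergence is familiar from small divisor theory, cf.\ \cite{PM01}.

\begin{lemma}\label{le:uniform}
Let $\Phi$ be an operation, $\cX$ a data space, and $Y\subseteq X^*$. Suppose that for every $g$ in a nonmeager subset of $\cX^k$ there is an $N$ with
\begin{equation}\label{eq:bound}
|(\Phi(g),\eta)|\leq N^{|\eta|+1}|\eta|!,\qquad\forall\eta\in Y.
\end{equation}
Then for all $M,R>0$ there is one $N$ such that \eqref{eq:bound} holds for every tuple $g$ with complex coefficients and $\|g\|_M\leq R$.
\end{lemma}

\begin{proof}
For each integer $N$, condition \eqref{eq:bound} defines a closed subset of $\cX^k$. One of these sets has an interior point $g^0$. So there are $M_0,\epsilon>0$ such that \eqref{eq:bound} holds with a fixed $N$ at $g^0+c$ for all tuples $c$ of polynomials over $\K$ with $\|c\|_{M_0}\leq\epsilon$. Each coefficient of $\Phi(g)$ involves only finitely many coefficients of $g$. By truncation, $c$ need not be polynomial.

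Since $\Phi$ commutes with dilations, the components of $(\Phi(g),\eta)$ are polynomials in $g$ of degree at most $\deg\eta\leq2(|\eta|+1)$. Bernstein's inequality states that a complex polynomial $P$ of degree at most $r$ satisfies $|P(z)|\leq(2|z|+1)^r\max_{[-1,1]}|P|$ for all $z\in\C$. Applied on the lines through $g^0$, it gives the claim for $M=M_0$ and coefficients in $\K$. If $\K=\R$, apply it once more along $z\mapsto\operatorname{Re}g+z\operatorname{Im}g$ to reach complex tuples. For general $M$, take $\tau=\min(1,M_0/M)$. Then $\|\Lambda_\tau g\|_{M_0}\leq\|g\|_M$ and $(\Phi(g),\eta)=\tau^{-\deg\eta}(\Phi(\Lambda_\tau g),\eta)$.
\end{proof}

\begin{proposition}\label{pr:analytic}
Every convergent operation is an analytic map $G_{LC}^k\to G_{LC}$ for the Silva topology.
\end{proposition}

\begin{proof}
It suffices to work on the complexification. By Lemma~\ref{le:uniform} with $Y=X^*$, the operation maps each ball of $\ell_{\infty,M}^k$ into a bounded subset of some $\ell_{\infty,N}$. On such a subset, coefficientwise convergence implies convergence in $\ell_{\infty,2N}$. Thus the operation is continuous on every Banach step, hence continuous on the Silva space \cite[Lemma 3.1]{GPS}. A continuous map into a complete complex locally convex space is holomorphic if its compositions with a separating family of continuous linear functionals are holomorphic \cite[Lemma A.1]{GPS}. The coefficient functionals form such a family.
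\end{proof}

\section{Rigidity of convergent operations}\label{sec:rigidity}

This section proves that every convergent operation is a derived product. The first part constructs the test systems, and the second extracts the algebraic consequences.

\subsection{Realization of polynomial functions by zero-input responses}

A {\em test tuple} is a tuple $g=(\delta+c_1,\ldots,\delta+c_k)$ in which each $c_j$ is a complex polynomial in $x_0,x_1$ placed in the first component. The other components play no role and are suppressed. Define
\[
\zeta_b^g(w)=[t^b]\,w(g)[0],\qquad w\in\F,
\]
and let $V(g)$ be the span of $1$ and all $\zeta^g_b$. Lemma~\ref{le:character} gives $V(g)\subseteq\cP$ and
\begin{equation}\label{eq:chi-zeta}
\chi_\Phi(\zeta_b^g)=(\Phi(g),x_0^b)/b!.
\end{equation}

\begin{definition}
A scalar polynomial $c$ in $x_0,x_1$ {\em reads} a function $f$ from $g$ {\em at order} $b$ if $F_c[w(g)[0]]=f(w)t^b+O(t^{b+1})$ for all $w\in\F$.
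\end{definition}

Under the shuffle product, the functions read are multiplied and the orders are added. Call $c$ {\em affine} if
\[
F_c[u](t)=h(t)+\int_0^tK(t,\tau)u(\tau)\,d\tau
\]
with polynomials $h$ and $K$. All $h$ and $K$ occur, since $x_0^ix_1x_0^j$ has the kernel $(t-\tau)^i\tau^j/(i!j!)$.

\begin{lemma}\label{le:read-write}
Let $g$ be a test tuple.
\begin{enumerate}
\item Each $f\in V(g)$ is read from $g$ at every sufficiently large order by some affine polynomial.
\item Suppose $c$ reads $f$ from $g$ at order $b$, and $g'$ arises from $g$ by adding $\epsilon c$ to the $i$-th entry. Then
\[
\zeta_a^{g'}=\zeta_a^g\quad(a<b),\qquad \zeta_b^{g'}=\zeta_b^g+\epsilon\,\Sigma_if .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_a$ be the multiple of the shifted Legendre polynomial of degree $a$ for which $\int_0^1P_a(\theta)\theta^j\,d\theta=\delta_{aj}$ when $j\leq a$. For $b\geq2a+1$ the kernel $t^{b-a-1}P_a(\tau/t)$ is a polynomial, and
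\[
\int_0^tt^{b-a-1}P_a(\tau/t)u(\tau)\,d\tau=([t^a]u)\,t^b+O(t^{b+1}).
\]
This reads $\zeta_a^g$ at order $b$, while $h(t)=t^b$ reads $1$. Linear combinations give (1).

For (2), note that $\zeta_a^g(1)=0$ and $D_j\zeta_a^g(w)=[t^a]F_{c_j}[w(g)[0]]$, and likewise for $g'$. Let $a\leq b$, and suppose the functions of index less than $a$ agree. By causality,
\[
D_j(\zeta_a^{g'}-\zeta_a^g)(w)=\delta_{ij}\,\epsilon\,[t^a]F_c[w(g)[0]].
\]
This is zero for $a<b$ and equals $\delta_{ij}\epsilon f(w)$ for $a=b$. Induction on $a$ completes the proof.
\end{proof}

\begin{lemma}\label{le:realization}
Every $f\in\cP$ lies in $V(g)$ for some test tuple $g$. In particular, distinct operations induce distinct maps $G_{LC}^k\to G$.
\end{lemma}

\begin{proof}
Let $g$ have affine entries, let $Z\subset V(g)$ be finite, and let $f\in Z$. It suffices to find a tuple $g'$ with affine entries and $Z\cup\{\Sigma_if\}\subset V(g')$. Indeed, starting from $Z=\{1\}$, one then reaches any finite set of the $f_\alpha$.

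Replace the polynomials $h_j,K_j$ describing $g$ by $h_j(t^2)$ and $2\tau K_j(t^2,\tau^2)$. The substitution $u(t)\mapsto u(t^2)$ intertwines the old operators with the new ones, and hence also their inverses. So each response $w(g)[0](t)$ is replaced by $w(g)[0](t^2)$. This leaves $V(g)$ unchanged and achieves $\zeta_b^g=0$ for odd $b$. Now read $f$ by an affine polynomial at an odd order $b$ exceeding all indices needed to express the elements of $Z$. Lemma~\ref{le:read-write}(2) with $\epsilon=1$ gives $Z\subset V(g')$ and $\zeta_b^{g'}=\Sigma_if$.

Two operations that agree on $G_{LC}^k$ agree on all complex test tuples, since their coefficients are polynomials. By \eqref{eq:chi-zeta} they then have the same character.
\end{proof}

The next lemma is the only consequence of convergence that will be used. It is essential that the constant $C$ does not depend on $q$.

\begin{lemma}\label{le:growth}
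Suppose $\Phi$ is not generically divergent. Then for every $\nu\in\cP$ there is a $C>0$ such that, for all $q\in\cP$ and all $i$,
\[
\chi_\Phi(\Sigma_i(q\nu^j))=O(C^j)\qquad\text{as }j\to\infty.
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{le:realization} and \ref{le:read-write}(1), some $c$ reads $\nu$ from some test tuple $g$ at some order $b$. Lemma~\ref{le:uniform} with $Y=\{x_0^a:a\geq0\}$, together with \eqref{eq:chi-zeta}, provides an $N$ such that
\begin{equation}\label{eq:test}
|\chi_\Phi(\zeta_a^{g'})|\leq N^{a+1}
\end{equation}
for all $a$ and all test tuples with $\|g'-g\|_1\leq2$. Put $C=N^b(1+|c|_1)$.

Let $\mathcal N$ be the set of test tuples $g'$ with $\|g'-g\|_1<1$ and $\zeta_a^{g'}=\zeta_a^g$ for $a<b$. By causality, $c$ reads $\nu$ at order $b$ from every $g'\in\mathcal N$. Let $q\in V(g')$ be read from such a $g'$ by $d$ at order $a$. Then $d\shuffle c^{\shuffle j}$ reads $q\nu^j$ from $g'$ at order $a+jb$. Add $\epsilon\,d\shuffle c^{\shuffle j}$ to the $i$-th entry of $g'$, where $1/\epsilon=(1+|d|_1)(1+|c|_1)^j$. The new tuple is within distance $2$ of $g$. Hence Lemma~\ref{le:read-write}(2) and \eqref{eq:test} give
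\[
|\chi_\Phi(\Sigma_i(q\nu^j))|\leq2N^{a+jb+1}/\epsilon=2N^{a+1}(1+|d|_1)\,C^j .
\]
The claim therefore holds for all $q$ in $V=\sum_{g'\in\mathcal N}V(g')$.

It remains to see that $V=\cP$. Read $q\in V(g')$ at an order $a\geq b$, and apply Lemma~\ref{le:read-write}(2) with a small $\epsilon>0$. The resulting tuple $g''$ lies in $\mathcal N$, and $\epsilon\,\Sigma_iq=\zeta_a^{g''}-\zeta_a^{g'}\in V$. So $V$ contains $1$ and is stable under all $\Sigma_i$.
\end{proof}

\subsection{Integrality along the derived series}

The mechanism is already visible for $k=1$ and $\Phi(g)=g^\lambda$. Take $q=1$ and $\nu=\Sigma_11$. The numbers in Lemma~\ref{le:growth} are then $(B_{j+1}(\lambda)-B_{j+1}(0))/(j+1)$, where the $B_j$ are the Bernoulli polynomials. Their exponential generating function $(e^{\lambda z}-1)/(e^z-1)$ is entire only for $\lambda\in\Z$. The proof below repeats this argument on every edge of the Cayley graph of every $S_n$. For $i=j$, formula \eqref{eq:parts} is Baxter's identity, and Step 2 is in the spirit of the spectral theory of bounded Baxter operators \cite{Mil66}.

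\begin{theorem}\label{th:rigidity}
An operation that is not a derived product is generically divergent. In particular, every convergent operation has the form $v_0v_1v_2\cdots$ with $v_n\in\F^{(n)}$.
\end{theorem}

\begin{proof}
Suppose $\Phi$ is not generically divergent, and write $\chi=\chi_\Phi$. There are three steps.

\smallskip
\textbf{Step 1:} {\em An ideal stable under summation.}
Let $\cT$ be the span of $\chi$ and of the functionals $f\mapsto\chi(\Sigma_i(qf))$, where $q\in\cP$ and $1\leq i\leq k$. Since $\chi$ is a character, $\cT$ is stable under $\lambda\mapsto\lambda(q\,\cdot)$ for $q\in\cP$. It is also stable under $\lambda\mapsto\lambda\circ\Sigma_j$, because \eqref{eq:parts} gives
\[
\chi(\Sigma_i(q\,\Sigma_jf))=\chi(\Sigma_iq)\chi(\Sigma_jf)-\chi(\Sigma_j(f\,\Sigma_iq))-\delta_{ij}\chi(\Sigma_i(qf)).
\]
Hence the common kernel $\cI$ of all $\lambda\in\cT$ is an ideal of $\cP$ with $\Sigma_j\cI\subseteq\cI$ and $\chi(\cI)=0$. By Lemma~\ref{le:growth}, for each $\nu\in\cP$ there is one constant $C$ with $\lambda(\nu^j)=O(C^j)$ for all $\lambda\in\cT$. Congruences below are modulo $\cI$.

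\smallskip
\textbf{Step 2:} {\em If $e\in\cP$ satisfies $e^2\equiv e$, then $\nu=\Sigma_ie$ satisfies $Q(\nu)\equiv0$ for a nonzero polynomial $Q$ whose roots are simple and integral.}
For $j\geq1$, formula \eqref{eq:newton} yields
\[
\nu^j=\Sigma_i\big((\nu+e)^j-\nu^j\big)\equiv\Sigma_i\big(e\,((\nu+1)^j-\nu^j)\big).
\]
For $\lambda\in\cT$ put $A_\lambda(z)=\sum_j\lambda(\nu^j)z^j/j!$. By Step 1 this is an entire function of size $O(\exp(C|z|))$. With $\lambda'=\lambda(\Sigma_i(e\,\cdot))\in\cT$, the congruence becomes
\[
A_\lambda(z)-A_\lambda(0)=(\exp z-1)A_{\lambda'}(z).
\]
Thus $A_\lambda(2\pi\sqrt{-1})=A_\lambda(0)$ for every $\lambda\in\cT$. The $r$-th derivative of $A_\lambda$ is the function attached to $\lambda(\nu^r\,\cdot)\in\cT$, so it also takes equal values at these two points. Therefore $A_\lambda$ has period $2\pi\sqrt{-1}$ and is a Laurent series in $\exp z$. By Cauchy's estimates, only the terms $\exp(lz)$ with $|l|\leq C$ occur. For $Q(x)=\prod_{l\in\Z,\,|l|\leq C}(x-l)$ it follows that $\lambda(Q(\nu))=(Q(d/dz)A_\lambda)(0)=0$. Since $Q$ does not depend on $\lambda$, this proves $Q(\nu)\in\cI$.

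\smallskip
\textbf{Step 3:} {\em For every $n$ there is a finite set $Z_n\subseteq S_n$ such that $\cI\cap\cP_n$ consists of the functions in $\cP_n$ that vanish on $Z_n$.}
For $n=0$ take $Z_0=S_0$. Given $Z_n$, use Lemma~\ref{le:separation}(1) to choose functions $e_v\in\cP_n$, $v\in Z_n$, whose restrictions to $Z_n$ are the indicator functions of its points. Then $e_v^2\equiv e_v$, and $f\equiv\sum_vf(v)e_v$ for $f\in\cP_n$. Hence $\mathcal B=\cP_{n+1}/(\cI\cap\cP_{n+1})$ is generated by the finitely many elements $\Sigma_ie_v$. By Step 2, $\mathcal B$ is a finite product of copies of $\C$. It thus suffices to show that every character $\psi$ of $\mathcal B$ is evaluation at a word.

The restriction of $\psi$ to $\cP_n$ is evaluation at some $v_*\in Z_n$. The numbers $z_{i,v}=\psi(\Sigma_ie_v)$ are integers by Step 2, and
\begin{equation}\label{eq:flow}
\psi(\Sigma_if)=\sum_{v\in Z_n}z_{i,v}f(v),\qquad f\in\cP_n.
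\end{equation}
Applying $\psi$ to \eqref{eq:newton} gives
\[
f(v_*)-f(1)=\sum_{i,v}z_{i,v}\big(f(s_iv)-f(v)\big),\qquad f\in\cP_n.
\]
By Lemma~\ref{le:separation}(1), the integer chain $(z_{i,v})$ has boundary $v_*-1$. By (C2) it is the chain of a word $w$. Now \eqref{eq:flow} says that $\psi(\Sigma_if)=\Sigma_if(w)$, so $\psi$ is evaluation at $w$ on all of $\cP_{n+1}$.

\smallskip
Since $\chi(\cI)=0$, Step 3 shows that $\chi$ restricts on $\cP_n$ to evaluation at a point of $Z_n$. Lemma~\ref{le:separation}(2) finishes the proof.
\end{proof}

The following corollary rules out convergent sums, symmetric means and continuous interpolations defined by Lie series.

\begin{corollary}
\leavevmode
\begin{enumerate}
\item Let $k\geq2$. A convergent operation that is invariant under the cyclic permutation of its arguments is the constant $\delta$.
\item A path of convergent operations whose Lie series vary continuously in each coefficient is constant.
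\end{enumerate}
\end{corollary}

\begin{proof}
In (1) the operation comes from some $\gamma\in\Gamma$. By Lemmas~\ref{le:realization} and \ref{le:separation}(2), $\gamma$ is fixed by the cyclic permutation of the generators. So is the chain $(z_{i,v})$ of $\pi_{n+1}\gamma$ in the Cayley graph of $S_n$. The vertex $1$ has the coefficient $\sum_i(z_{i,s_i^{-1}}-z_{i,1})$ in the boundary, and by symmetry this is a multiple of $k$. As the boundary is $\pi_n\gamma-1$, it follows that $\pi_n\gamma=1$ for all $n$. Claim (2) holds because the Magnus expansion of a derived product has integer coefficients.
\end{proof}

\section{Implicitly defined interconnections}\label{sec:equations}

Theorem~\ref{th:rigidity} is now applied to design equations. Let $W_1,\ldots,W_p$ be elements of the free group on $s_1,\ldots,s_k,y_1,\ldots,y_p$, and consider the system
\begin{equation}\label{eq:system}
W_j(g_1,\ldots,g_k,y_1,\ldots,y_p)=\delta,\qquad j=1,\ldots,p,
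\end{equation}
with data $g$ and unknowns $y$. Let $E_{lj}$ be the exponent sum of $y_l$ in $W_j$. The system is {\em nonsingular} if $\det E\neq0$.

A nonsingular system has exactly one solution in every unipotent group, for all data (cf.\ \cite{Shm67}). Indeed, lift a solution from the quotient by a central vector subgroup. Changing the lift by central elements changes the $W_j$ through the invertible matrix $E$, so exactly one lift is a solution. The same then holds in inverse limits. In particular, there is a solution $(\Phi_1,\ldots,\Phi_p)$ in the group of operations with data $s_1,\ldots,s_k$, and $y_l=\Phi_l(g)$ is the solution in $G$. If $\det E=0$, uniqueness already fails for $g_i=\delta$ among constant series. So nonsingularity is precisely the condition for \eqref{eq:system} to be formally well posed.

Some ring theory is needed to pass from derived products to words. Every subgroup $H$ of $S_n$ has a finite normal series with torsion-free abelian factors. Hence $\Q H$ is a left and right Ore domain \cite[Proposition 2.5]{COT03}. Let $\cD_n$ be the division ring of fractions of $\Q S_n$. Fix a nonprincipal ultrafilter on the indices $n$, to which the phrase ``almost all $n$'' will refer. Let $\cD$ be the ultraproduct of the $\cD_n$, which is a division ring, and let $\cR\subseteq\cD$ be the ultraproduct of the rings $\Q S_n$. The maps $\pi_n$ embed $\Q\Gamma$ in $\cR$. Let $\cE$ be the division subring of $\cD$ generated by $\Q\Gamma$. The following is proved in Appendix~\ref{app:rational}.

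\begin{lemma}\label{le:rational}
$\cE\cap\cR=\Q\Gamma$.
\end{lemma}

\begin{proposition}\label{pr:closed}
If $\gamma_1,\ldots,\gamma_p\in\Gamma$ solve a nonsingular system with data $s_1,\ldots,s_k$, then all $\gamma_l$ lie in $\F$.
\end{proposition}

\begin{proof}
Let $(Y^{(n)}_{il})_i\in(\Z S_n)^k$ be the chain of $\pi_{n+1}\gamma_l$, which is well defined by (C1). Let $J_{lj}$ and $B_{ij}$ in $\Z\Gamma$ be the Fox derivatives of $W_j$ with respect to $y_l$ and $s_i$, evaluated at $(s,\gamma)$. Substituting words that represent the $\pi_{n+1}\gamma_l$ into $W_j$ gives an element of $\F^{(n+1)}$, whose chain is zero. The chain rule for Fox derivatives thus gives
\begin{equation}\label{eq:linear}
Y^{(n)}\pi_n(J)=-\pi_n(B).
\end{equation}

The matrix $\pi_n(J)$ is invertible over $\cD_n$. This is a case of Strebel's lemma \cite{Str74}, which can be seen here as follows. After clearing denominators, it suffices to show that $\xi\,\pi_n(J)=0$ forces $\xi=0$ for a row $\xi$ over $\Q S_n$. Write $\pi_n(J)=E-J'$, where $J'$ has entries in the augmentation ideal. Then $\xi=\xi J'E^{-1}$, so the entries of $\xi$ lie in every power of that ideal. They are therefore annihilated by $\cP_n$, and they vanish by Lemma~\ref{le:separation}(1).

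Consequently $J$ is invertible over $\cD$, and hence over the division subring $\cE$ containing its entries. The $Y^{(n)}$ define a matrix $Y$ over $\cR$, and $Y=-BJ^{-1}$ by \eqref{eq:linear}. Lemma~\ref{le:rational} shows that $Y$ has entries in $\Q\Gamma$. So there is a constant $C$ such that, for infinitely many $n$, the chain of $\pi_{n+1}\gamma_l$ involves at most $C$ edges. Its boundary is $\pi_n\gamma_l-1$, so $\pi_n\gamma_l$ can be reached from $1$ along these edges. Thus $\pi_n\gamma_l$ is represented by a word of length at most $C$. One such word occurs for infinitely many $n$, and it equals $\gamma_l$.
\end{proof}

\begin{theorem}\label{th:equations}
For a nonsingular system \eqref{eq:system} the following are equivalent.
\begin{enumerate}
\item There are words $w_1,\ldots,w_p\in\F$ with $W_j(s,w)=1$ in $\F$ for all $j$.
\item The solution is an analytic map $G_{LC}^k\to G_{LC}^p$ for the Silva topology.
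\item The solution is locally convergent for all locally convergent data.
\item For a nonmeager set of $g\in\cX^k$, in some data space $\cX$, all zero-input responses $y_l[0]$ have positive radius of convergence.
\end{enumerate}
\end{theorem}

\begin{proof}
If (1) holds, then $y_l=w_l(g)$ by uniqueness, and (2) follows because $G_{LC}$ is an analytic Lie group \cite[Theorem 5.1]{GPS}. Clearly (2) implies (3), and (3) implies (4) by Baire's theorem. If (4) holds, then no $\Phi_l$ is generically divergent. By Theorem~\ref{th:rigidity} each $\Phi_l$ comes from some $\gamma_l\in\Gamma$. By Lemma~\ref{le:separation}(2) the $\gamma_l$ solve the system in $\Gamma$, and Proposition~\ref{pr:closed} gives (1).
\end{proof}

\begin{example}
The equation $ygy=h$ has no solution by a word, as abelianization shows. Its formal solution therefore diverges for generic data. The same is true of
\[
yhyh^{-1}y^{-1}=g,
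\]
although the exponent sum is $1$ and no division occurs when the coefficients of $y$ are computed. Indeed, let $w$ be a solution in the free group on $g,h$. Then $w$ and $h$ generate this group, so they form a basis. But $w$ would be an alternating product of nonzero powers of $h$ and of elements $g^j=whw^jh^{-1}w^{-1}$, $j\neq0$. Such a product is reduced in the basis $w,h$ and differs from $w$.
\end{example}

\section{Analytic operations that are not words}\label{sec:exotic}

The results so far might suggest that all convergent operations are words. This is true for $k=1$, where $\Gamma=\F=\Z$. It is shown next to be false for $k=2$, and hence for all $k\geq2$. The construction adapts an observation of Ghys \cite{Ghy93}: iterated commutators of holomorphic maps close to the identity tend to the identity on a fixed smaller domain. The first part of the next lemma is a majorant estimate of the kind used in \cite{GL05,TG12}.

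Given $r>0$, call $g\in G$ {\em $\alpha$-small at $r$} if $|g|_{r\exp(-m\alpha)}\leq\alpha$.

\begin{lemma}\label{le:small}
Let $r>0$.
\begin{enumerate}
\item If $|d|_r<\infty$, then $|c\modcomp d_\delta|_r\leq|c|_{r(1+m|d|_r)}$.
\item If $g$ is $\alpha$-small and $h$ is $\beta$-small at $r$, then $gh$ is $(\alpha+\beta)$-small at $r$. If $|g|_r\leq\alpha$, then $g$ and $g^{-1}$ are $\alpha$-small at $r$.
\item If $|g|_r,|h|_r\leq\epsilon$ and $v$ is $[g,h]$ or $[g^{-1},h^{-1}]$, then $|v|_{r\exp(-32m\epsilon)}\leq\epsilon/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), the coefficients of $d$ may be replaced by their absolute values. The series $e_n=\sum_{|\eta|=n}\phi_d(\eta)(\mathbf 1)$ satisfy
\[
e_0=\mathbf 1,\qquad e_{n+1}=\sum_{i=0}^mx_ie_n+x_0\sum_{i=1}^md[i]\shuffle e_n .
\]
Hence $\bar e_{n+1}(0)=0$ and $\bar e_{n+1}'\ll(1+m\bar d)\bar e_n$. By induction $\bar e_n\ll\theta^n/n!$, where $\theta(z)=z+m\int_0^z\bar d$. It follows that $\overline{c\modcomp d_\delta}\ll\bar c(\theta)$, and $\theta(r)\leq r(1+m|d|_r)$.

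The first claim of (2) follows from \eqref{eq:product}, (1) and $1+m\beta\leq\exp(m\beta)$. If $g=\delta+c$, then $g^{-1}=\delta+d$ with $d=-c\modcomp d_\delta$. By induction on the weight, each coefficient of the iterates $d_0=0$, $d_{j+1}=-c\modcomp(d_j)_\delta$ eventually equals that of $d$. By (1) and induction on $j$, $|d_j|_{r\exp(-m\alpha)}\leq\alpha$. This bound passes to the limit.

For (3), let $g=\delta+c$ and $h=\delta+d$, and form the same commutator $v(z)$ from $\delta+zc$ and $\delta+zd$ in the complex group. By (2), $v(z)$ is $32\epsilon$-small at $r$ for $|z|\leq8$. Its coefficients are polynomials in $z$. They are divisible by $z^2$, because the group law is addition to first order. The Schwarz lemma, applied to finite truncations, bounds the norm of $v(1)$ by $32\epsilon/8^2$.
\end{proof}

Define words $a_n,b_n\in\F^{(n)}$ by
\[
a_0=s_1,\quad b_0=s_2,\qquad a_{n+1}=[a_n,b_n],\quad b_{n+1}=[a_n^{-1},b_n^{-1}].
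\]
For a set $A$ of nonnegative integers, let $\Psi_A=\prod_{n\in A}a_n$, with the factors in increasing order.

\begin{theorem}\label{th:exotic}
Every $\Psi_A$ is an analytic map $G_{LC}^2\to G_{LC}$, and for all $r,\epsilon>0$
\[
|g|_r,|h|_r\leq\epsilon\quad\Longrightarrow\quad|\Psi_A(g,h)|_{r\exp(-66m\epsilon)}\leq2\epsilon .
\]
There are continuum many distinct maps among the $\Psi_A$, while only countably many maps are given by words. The full product $\Psi=a_0a_1a_2\cdots$ is not given by a word.
\end{theorem}

\begin{proof}
Repeated use of Lemma~\ref{le:small}(3) gives $|a_n(g,h)|_{r'}\leq2^{-n}\epsilon$ for all $n$, where $r'=r\exp(-64m\epsilon)$. By Lemma~\ref{le:small}(2), all partial products of $\Psi_A(g,h)$ are $2\epsilon$-small at $r'$. They converge coefficientwise, which proves the estimate. Thus $\Psi_A$ is convergent, and it is analytic by Proposition~\ref{pr:analytic}.

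By Lemmas~\ref{le:separation}(2) and \ref{le:realization}, the remaining claims can be checked in $\Gamma$. Let $\sigma$ be the endomorphism $s_1\mapsto a_1$, $s_2\mapsto b_1$, so that $a_n=\sigma^n(s_1)$. The four words $\sigma(s_i^{\pm1})$ begin with four different letters. Hence no cancellation occurs when $\sigma$ is applied to a reduced word, and $\sigma$ multiplies lengths by $4$. In particular $a_n\neq1$. Choose $n_1<n_2<\cdots$ with $a_{n_j}\notin\F^{(n_{j+1})}$. If two subsets of $\{n_1,n_2,\ldots\}$ first differ at $n_j$, then their products differ in $S_{n_{j+1}}$. Finally, $\Psi=s_1\sigma(\Psi)$. A reduced word of length $l$ with this property satisfies $l\geq4l-1$, so it is empty. But $1\neq s_1\sigma(1)$.
\end{proof}

\begin{remark}
For $k\geq2$ not every derived product is convergent. Otherwise, by Lemma~\ref{le:uniform}, the completely metrizable group $\Gamma$ would be the union over $N$ of the closed sets on which \eqref{eq:bound} holds for all $\eta$ and all $\|g\|_1\leq1$. By Baire's theorem, one of these sets contains a coset $w\F^{(n)}$ with $w\in\F$, and hence all $wa_n^j$, $j\in\Z$. The coefficients of $(wa_n^j)(g)$ are polynomials in $j$. Being bounded, they are constant. So $a_n(g)=\delta$ on a ball and thus everywhere, contradicting Lemma~\ref{le:realization}.
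\end{remark}

For $k\geq2$ the convergent operations therefore form a group strictly between $\F$ and $\Gamma$.

\smallskip
\noindent\textbf{Open problem}: Which derived products are convergent, and does the answer depend on the number of inputs $m$?

\appendix
\section{Rational elements over free solvable groups}\label{app:rational}

This appendix proves Lemma~\ref{le:rational}. The method is an induction on the complexity of rational expressions, in which passing to Laurent coefficients lowers the complexity. It goes back to Hughes and Dubrovin and is developed in \cite{DHS04,Gra20,JL20}. A version adapted to the present ultraproduct is given in full.

Let $\oplus$ and $\otimes$ be the natural (Hessenberg) sum and product of ordinals. They are commutative, associative and distributive. They are strictly increasing in each argument, provided in the case of $\otimes$ that the other factor is nonzero. The ordinals below $\omega^{\omega^\beta}$ are closed under both.

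\begin{proof}[Proof of Lemma~\ref{le:rational}]
Only the inclusion $\cE\cap\cR\subseteq\Q\Gamma$ requires proof.

\smallskip
\textbf{Step 1:} {\em Complexity.}
Define {\em terms} and their ranks recursively. Each rational number is a term of rank $1$. If $B,C$ are terms and $h\in\Gamma$, then
\[
B+Ch,\qquad BC,\qquad B^{-1}
\]
are terms of ranks $\rk B\oplus\rk C$, $\rk B\otimes\rk C$ and $\omega^{\omega^{\rk B}}$, respectively. The last is admitted only if $B$ has a nonzero value in $\cD$. A term and its value are denoted by the same letter. Let $H(A)$ be the subgroup generated by the finitely many $h\in\Gamma$ occurring in $A$.

Conjugating all these $h$ by an element of $\Gamma$ conjugates the value and preserves the rank. For $\gamma,\gamma'\in\Gamma$,
\begin{gather*}
B\gamma+C\gamma'=(B+C\gamma'\gamma^{-1})\gamma,\qquad B\gamma\,C\gamma'=B(\gamma C\gamma^{-1})\gamma\gamma',\\
(B\gamma)^{-1}=(\gamma^{-1}B\gamma)^{-1}\gamma^{-1}.
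\end{gather*}
So every element of $\cE$ has the form $A\gamma$. Put $\kappa(0)=0$. For $y\neq0$, let $\kappa(y)$ be the least rank of a term $A$ with $y\in A\Gamma$. Then $\kappa(\pm y\gamma)=\kappa(y)$, and
\begin{equation}\label{eq:kappa}
\kappa(y+z)\leq\kappa(y)\oplus\kappa(z),\quad\kappa(yz)\leq\kappa(y)\otimes\kappa(z),\quad\kappa(y^{-1})\leq\omega^{\omega^{\kappa(y)}}.
\end{equation}

\smallskip
\textbf{Step 2:} {\em Laurent expansions with bounds independent of $n$.}
Let $H\neq1$ be a finitely generated subgroup of $\Gamma$. The first nontrivial group among the $\pi_n(H)$ is free abelian. Hence there is an epimorphism $\varphi\colon H\to\Z$ that factors through $\pi_n(H)$ for all large $n$. Choose $\tau\in H$ with $\varphi(\tau)=1$. For large $n$, let $K_n\subseteq\cD_n$ be the division ring of fractions of $\Q\pi_n(\ker\varphi)$. It is normalized by $\tau$. Clearing denominators shows that the powers of $\tau$ are linearly independent over $K_n$. Thus $K_n[\tau]$ is a skew polynomial ring. Its division ring of fractions $K_n(\tau)$ is that of $\Q\pi_n(H)$, and it embeds in the skew Laurent series ring $K_n((\tau))$. Each $f\in K_n(\tau)$ therefore has components $f_j\in K_n\tau^j\subseteq\cD_n$, $j\in\Z$.

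The {\em height} of $f$ is the least $r$ such that $f=Q^{-1}P$ with $P,Q\in K_n[\tau]$ of degree at most $r$. Counting dimensions shows that nonzero polynomials of degrees $r$ and $r'$ have a nonzero common left multiple of degree at most $r+r'$. So the height of a sum or product is at most the sum of the heights. Inversion preserves the height, and $h\in H$ has height $|\varphi(h)|$. If $f\neq0$ has height at most $r$, then $Qf=P$ shows that the index of its lowest nonzero component lies in $[-r,r]$. If $f$ is moreover a Laurent polynomial, the same holds for its highest component.

Let $A$ be a term with $H(A)\subseteq H$. For almost all $n$ it has a value $A^{(n)}\in K_n(\tau)$, and the heights of these values are bounded. Define $A_j\in\cD$ by the sequence $(A^{(n)}_j)_n$. If $A\neq0$, the lowest index of $A^{(n)}$ is the same for almost all $n$. Consequently the usual finite formulas for the components of a sum, a product and an inverse hold in $\cD$.

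\smallskip
\textbf{Step 3:} {\em For every term $A$ with $H(A)\subseteq H$, all $A_j$ lie in $\cE$, and}
\begin{itemize}
\item[(i)] $\bigoplus_{j\in I}\kappa(A_j)\leq\rk A$ {\em for every finite $I\subset\Z$;}
\item[(ii)] $\kappa(A_j)<\rk A$ {\em for every $j$, if $\varphi(H(A))\neq0$.}
\end{itemize}
Use induction on the construction of $A$. If $\varphi(H(A))=0$, then $A_0=A$ and all other components vanish. Assume therefore that $\varphi(H(A))\neq0$. In each case below, membership in $\cE$ follows from the formula for $A_j$.

If $A=B+Ch$, then $A_j=B_j+C_{j-\varphi(h)}h$, and \eqref{eq:kappa} gives (i). If $\varphi$ is nonzero on $H(B)$ or on $H(C)$, then one of the bounds $\kappa(B_j)\leq\rk B$ and $\kappa(C_{j-\varphi(h)})\leq\rk C$ is strict, which gives (ii). Otherwise $\varphi(h)\neq0$, so $A_j$ is $0$, $B$ or $Ch$. Then (ii) holds because ranks are nonzero.

If $A=BC$, then $A_j=\sum_lB_lC_{j-l}$ is a finite sum, and (i) follows from \eqref{eq:kappa} and distributivity. Suppose that $\varphi(H(B))\neq0$, the other case being symmetric. Let $\beta<\rk B$ be the largest $\kappa(B_l)$ occurring in the sum. Then $\kappa(A_j)\leq\beta\otimes\rk C<\rk A$.

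If $A=B^{-1}$, then $\kappa(B_l)<\rk B\leq\rk A$ for all $l$. For the lowest nonzero component $B_{l_0}$, \eqref{eq:kappa} gives $\kappa(B_{l_0}^{-1})<\omega^{\omega^{\rk B}}=\rk A$. Each $A_j$ is a finite signed sum of products of $B_{l_0}^{-1}$ and the $B_l$. Since the ordinals below $\rk A$ are closed under $\oplus$ and $\otimes$, both (i) and (ii) follow.

\smallskip
\textbf{Step 4:} {\em Conclusion.}
Let $0\neq y\in\cE\cap\cR$, and argue by transfinite induction on $\kappa(y)$. After multiplication by an element of $\Gamma$, one may assume that $y=A$ with $\rk A=\kappa(y)$. If $H(A)=1$, then $y\in\Q$. Otherwise apply Steps 2 and 3 with $H=H(A)$. For almost all $n$, the value $A^{(n)}$ lies in $\Q S_n$ and satisfies $QA^{(n)}=P$ for some $P,Q\in\Q\pi_n(H)$ with $Q\neq0$. Decompose $\Q S_n$ along the right cosets of $\pi_n(H)$. As there are no zero divisors, it follows that $A^{(n)}\in\Q\pi_n(H)$. So $A^{(n)}$ is a Laurent polynomial with components in $\Q S_n$. The height bound gives $y=\sum_{|j|\leq r}A_j$ for some $r$, with all $A_j\in\cE\cap\cR$. By (ii) and the induction hypothesis, each $A_j$ lies in $\Q\Gamma$, and hence so does $y$.
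\end{proof}

\end{document}
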